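\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}

\title{A short proof of the limit law for inter-exceedance times of temporally clustered extreme events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme events can cluster in time because their magnitudes are dependent or because the waiting times between observations are heavy-tailed. Mathieu, Mendel, Hees and Fried showed that, when both effects are present, the rescaled time between two exceedances converges to a mixture of a point mass at zero and a Mittag-Leffler distribution. We prove this theorem in about one page. Stationarity gives an exact formula for the Laplace transform of the inter-exceedance time in terms of the distributions of the partial maxima, and the extremal index reduces this formula to a geometric series. The proof uses no mixing condition, no previous limit theorem for inter-exceedance times and no transfer theorem for random sums. Waiting times with finite mean are covered by the same calculation.
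\end{abstract}

\section{Introduction}

Storms and other extreme events often arrive in groups that are separated by long quiet periods. The time from one exceedance of a high threshold to the next, the \emph{inter-exceedance time} (IET), is then far from exponentially distributed. Limit theorems indicate which distributions should be fitted instead.

One line of work considers stationary magnitudes observed at equidistant times. Under a mixing condition, \citet{FS} obtain a limit with an atom at zero and an exponential part, both governed by the extremal index. Another line keeps the magnitudes independent and lets the waiting times have infinite mean, which leads to the Mittag-Leffler distribution \citep{Anderson,Hees}. \citet[Theorem~3]{MMHF} join the two settings and find a mixture of an atom at zero and a Mittag-Leffler distribution; see also \citet{Thesis}. Such mixtures also occur for return times in infinite ergodic theory \citep{RZ,BT}.

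The aim of this note is to derive the theorem of \citet{MMHF} directly from its assumptions. Three known ideas enter. The first is the identity that links return times and hitting times of a stationary sequence. It goes back to \citet{Kac}, and \citet{HLV} used it to relate the two limit laws, which is the earlier work closest to our argument. The second is the description of the extremal index by a phantom distribution function \citep{OBrien,DJL}. The third is to insert the Laplace transform of one waiting time into the generating function of the number of events, as in the theory of thinned renewal processes \citep{Renyi,GK}. Our contribution is their combination. We sum Kac's identity against geometric weights \emph{before} taking any limit, and this removes the need to find the limit law of the number of events between two exceedances.

Section~\ref{sec:model} sets up the model and states the theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:comparison} compares it with other routes to the result. Section~\ref{sec:conclusion} concludes.

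\section{The asymptotic model for inter-exceedance times}
\label{sec:model}

Let the magnitudes $(X_n)_{n\ge0}$ be strictly stationary with marginal distribution function (c.d.f.) $F$ and right endpoint $x_R$. Let the waiting times $(W_n)_{n\ge1}$ be non-negative, i.i.d.\ and independent of the magnitudes. For a threshold $u<x_R$ put $p(u):=1-F(u)>0$ and
\[
\tau(u):=\min\{k\ge1\mid X_k>u\},\qquad T(u):=\sum_{i=1}^{\tau(u)}W_i .
\]
The IET is $T(u)$ under the conditional probability $\PP_u:=\PP(\,\cdot\mid X_0>u)$, whose expectation is denoted by $\E_u$.

\subsection*{Background}

Write $M_n:=\max\{X_1,\dots,X_n\}$. The magnitudes are assumed to lie in a max-domain of attraction and to have an extremal index $\theta$ in the sense of \citet{Leadbetter}.

\begin{condition}\label{con:X}
There are $a_n>0$, $d_n\in\R$, $\theta\in(0,1]$ and a generalised extreme value c.d.f.\ $\widetilde G$ such that, for all $x\in\R$ and as $n\to\infty$,
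\[
F(a_nx+d_n)^n\to\widetilde G(x)
\quad\text{and}\quad
\PP(M_n\le a_nx+d_n)\to\widetilde G(x)^\theta .
\]
\end{condition}

The only property of $\widetilde G$ that we use is its continuity.

\begin{condition}\label{con:W}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\PP(W_1>x)=x^{-\beta}L(x)$ with $\beta\in(0,1)$ and $L$ slowly varying.
\item $\E(W_1)=1$. In this case we set $\beta:=1$.
\end{enumerate}
\end{condition}

The scale of the IETs is given by the norming function $b$ of the partial sums, that is, a positive function with
\begin{equation}\label{eq:b}
\frac{W_1+\dots+W_{\lfloor t\rfloor}}{b(t)}\cd D\quad\text{as }t\to\infty,
\qquad\text{where }\E(e^{-sD})=e^{-s^\beta},\ s>0 .
\end{equation}
In case (b) we take $b(t)=t$, and \eqref{eq:b} is the law of large numbers. In case (a), $b$ is the regularly varying function of index $1/\beta$ used by \citet{Hees}. Its existence is the classical stable limit theorem \citep[Section~XIII.6]{Feller}. It makes no difference whether $t$ runs through the integers or the reals, since regular variation gives $b(t)/b(\lfloor t\rfloor)\to1$.

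The Mittag-Leffler distribution $\mathrm{ML}(\beta,\sigma)$ is the law on $(0,\infty)$ with Laplace transform $1/(1+(\sigma s)^\beta)$, and $\varepsilon_0$ denotes the unit mass at zero.

\subsection*{The limit theorem}

\begin{theorem}[\citealp{MMHF}]\label{thm:main}
Under Conditions~\ref{con:X} and~\ref{con:W}, the law of $T(u)/b(1/p(u))$ under $\PP_u$ converges weakly, as $u\uparrow x_R$, to
\[
\PP_{\beta,\theta}:=(1-\theta)\,\varepsilon_0+\theta\,\mathrm{ML}(\beta,\theta^{-1/\beta}).
\]
\end{theorem}

\begin{remark}
Case (a) is Theorem~3 of \citet{MMHF}, and case (b) is their Theorem~2. We have spelled out three conventions of their setting: the waiting times are i.i.d., $b$ is normalised by \eqref{eq:b}, and both limits in Condition~\ref{con:X} use the same constants $a_n,d_n$. Without the last one $\theta$ would not be determined, because $\widetilde G^\theta$ and $\widetilde G$ are of the same type. Their standing mixing condition $D(u_n)$ is not assumed here.
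\end{remark}

\begin{remark}
For $W_n\equiv1$ the theorem gives the limit law of \citet{FS}. For i.i.d.\ magnitudes it gives that of \citet{Hees}. Neither result is used in the proof.
\end{remark}

\section{Proof of the limit theorem}
\label{sec:proof}

We use two textbook facts. If c.d.f.'s converge pointwise to a continuous c.d.f., then they converge uniformly (P\'olya's theorem). Probability laws on $[0,\infty)$ converge weakly to a given probability law if and only if their Laplace transforms converge to its transform at every $s>0$ (the continuity theorem; \citealp[Section~XIII.1]{Feller}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u<x_R$ abbreviate $p=p(u)$, $\tau=\tau(u)$ and
\[
r:=(1-p)^\theta,\qquad q_0:=1,\qquad q_n:=\PP(M_n\le u),\quad n\ge1 .
\]

\emph{Step 1: $q_n$ is close to $r^n$, uniformly in $u$.}
As functions of $x$, both $\PP(M_n\le a_nx+d_n)$ and $F(a_nx+d_n)^{\theta n}$ are c.d.f.'s that converge to the continuous c.d.f.\ $\widetilde G^\theta$. By P\'olya's theorem,
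\begin{equation}\label{eq:delta}
|q_n-r^n|\le\delta_n:=\sup_{y\in\R}\bigl|\PP(M_n\le y)-F(y)^{\theta n}\bigr|\longrightarrow0 .
\end{equation}
In particular $\PP(\tau>n)=q_n\to0$, so $\tau$ is almost surely finite.

Also $p\to0$ as $u\uparrow x_R$. Otherwise $c:=\sup_{u<x_R}F(u)<1$, and every value of $F^n$ is either at most $c^n$ or equal to $1$. This contradicts $F(a_nx+d_n)^n\to\widetilde G(x)$ at a point with $\widetilde G(x)=1/2$.

\medskip
\emph{Step 2: an exact formula.}
The event $\{X_0>u,\ \tau>n\}$ is $\{X_1,\dots,X_n\le u\}$ with its subset $\{X_0,\dots,X_n\le u\}$ removed. Stationarity therefore gives Kac's identity
\begin{equation}\label{eq:kac}
\PP_u(\tau>n)=\frac{q_n-q_{n+1}}{p},\qquad n\ge0 .
\end{equation}
Let $0<z<1$. Take expectations in $1-z^\tau=(1-z)\sum_{n\ge0}z^n\mathbf 1_{\{\tau>n\}}$ and use $\sum_{n\ge0}z^nq_n=1+z\sum_{n\ge0}z^nq_{n+1}$. This yields
\begin{equation}\label{eq:exact}
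1-\E_u(z^\tau)=\frac{1-z}{p}\Bigl[\,1-(1-z)\sum_{n\ge0}z^nq_{n+1}\Bigr].
\end{equation}
With $r^{n+1}$ in place of $q_{n+1}$, the bracket would equal $1-(1-z)r/(1-zr)=(1-r)/(1-zr)$. Hence, by \eqref{eq:delta},
\begin{equation}\label{eq:approx}
1-\E_u(z^\tau)=\frac{1-z}{p}\Bigl[\frac{1-r}{1-zr}+R\Bigr],
\qquad |R|\le(1-z)\sum_{n\ge0}z^n\delta_{n+1}.
\end{equation}
Since $\delta_n\le1$, we have $|R|\le m(1-z)+\sup_{n>m}\delta_n$ for every $m\ge1$. Thus $R\to0$ as $z\to1$, uniformly in $u$.

\medskip
\emph{Step 3: the limit.}
Fix $s>0$ and choose $z:=\E\bigl(e^{-sW_1/b(1/p)}\bigr)\in(0,1)$. Under $\PP_u$ the waiting times keep their joint law and are independent of $\tau$, so
\[
\E_u\bigl(e^{-sT(u)/b(1/p)}\bigr)=\E_u(z^\tau).
\]
Let $u\uparrow x_R$, so that $p\to0$. By \eqref{eq:b} we have $z^{\lfloor1/p\rfloor}\to e^{-s^\beta}$. Taking logarithms shows that $z\to1$ and gives the first of the limits
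\[
\frac{1-z}{p}\to s^\beta,\qquad
\frac{1-r}{p}\to\theta,\qquad
\frac{1-zr}{p}=\frac{1-z}{p}+z\,\frac{1-r}{p}\to s^\beta+\theta .
\]
The second follows from $r=(1-p)^\theta$. Inserting these limits into \eqref{eq:approx}, we obtain
\[
\E_u\bigl(e^{-sT(u)/b(1/p)}\bigr)\longrightarrow
1-\frac{\theta s^\beta}{\theta+s^\beta}
=(1-\theta)+\frac{\theta}{1+(\theta^{-1/\beta}s)^\beta}.
\]
This is the Laplace transform of $\PP_{\beta,\theta}$, and the continuity theorem completes the proof.
\end{proof}

\begin{remark}
Condition~\ref{con:X} enters only through $p(u)\to0$ and $\delta_n\to0$. The latter says that $F^\theta$ is a phantom distribution function of the magnitudes \citep{DJL}. Theorem~\ref{thm:main} thus holds under these two assumptions even if $F$ lies in no max-domain of attraction.
\end{remark}

\section{Comparison with alternative approaches}
\label{sec:comparison}

The difficulty of the theorem is visible in \eqref{eq:kac}. Condition~\ref{con:X} determines $q_n$ only up to an error $o(1)$, whereas \eqref{eq:kac} divides a difference of two such terms by the small number $p$. The approximation $q_n\approx r^n$ therefore cannot be inserted there. In \eqref{eq:exact} the differences have been summed, and $1/p$ is multiplied by $1-z$, which is itself of order $p$. An error $o(1)$ in the bracket is then harmless.

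The existing results lead to the theorem in three stages.
\begin{enumerate}[label=(\roman*)]
\item Show that the law of $p(u)\tau(u)$ under $\PP_u$ converges, as $u\uparrow x_R$, to that of a variable $T_\theta$ with law $\PP_{1,\theta}$.
\item Apply a transfer theorem for random sums \citep{GF} to obtain the limit $T_\theta^{1/\beta}D$, with independent factors.
\item Compute the law of this product.
\end{enumerate}
Stage (i) carries the difficulty just described. \citet{MMHF} quote it from \citet{FS}, where it is proved along sequences of thresholds with the help of a mixing condition. It is known that mixing can be avoided at this stage. One first establishes the exponential limit of the unconditional hitting time and then applies the theorem of \citet{HLV}; see \citet{FFT} for the connection with the extremal index. That theorem also starts from \eqref{eq:kac}, but it proceeds by interpolating the hitting time c.d.f.'s and differentiating a convergent sequence of concave functions. Stages (ii) and (iii) are still needed afterwards.

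In Section~\ref{sec:proof} all three stages are replaced by the summation in Step~2 and the limit of a rational expression in Step~3. The uniform bound \eqref{eq:delta} also makes it unnecessary to pass from sequences of thresholds to $u\uparrow x_R$. Even for i.i.d.\ magnitudes, the preprint version of \citet{Hees} relies on more, namely a process limit theorem for continuous time random maxima.

We did not have access to the proof in the supplement of \citet{MMHF} or to the proofs in \citet{Thesis}. The comparison above refers to the ingredients presented in the main text of that paper and to the other works cited.

\section{Conclusion}
\label{sec:conclusion}

The mixed Mittag-Leffler limit for inter-exceedance times follows from one exact formula, equation \eqref{eq:exact}, which holds for every stationary sequence. The magnitudes enter the limit through $(1-r)/p\to\theta$ and the waiting times through $(1-z)/p\to s^\beta$. The exponential, Mittag-Leffler, mixed exponential and mixed Mittag-Leffler models for IETs are therefore all justified by the same calculation.

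\end{document}
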